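# A Sharp Criterion for Norm Convergence of the Projected Landweber Iteration under BV-Type Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected Landweber iteration for linear inverse problems with a symmetric, convex, one-homogeneous penalty, assuming that the operator has norm less than one and that a minimizer exists. Consider a penalty on $L^2$ of a finite measure space that satisfies a coarea formula and a Rellich-type compactness property. We prove that the iteration converges in norm for all operators, data and starting points if and only if the associated shrinkage operator maps $L^2$ into $L^\infty$. A refined version treats operators whose adjoints take values in a prescribed function space. For the total variation on a $d$-dimensional torus or bounded Lipschitz domain, norm convergence holds for all operators exactly when $d\le2$. It holds for all operators whose adjoint maps into $L^q$, $q\ge2$, exactly when $q\ge d$. For $d\ge3$ it fails for a compact operator whose adjoint maps into weak $L^d$. This settles the BV case left open by Daubechies, Teschke and Vese.

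**Keywords.** Linear inverse problems, Landweber iteration, BV restoration, Coarea formula, Norm convergence

## 1 Scope of the Problem

A standard way to recover an object $f$ from a noisy linear observation $g=Tf+e$ is to minimize

$$\mathcal F(f)=\|g-Tf\|^2+2\alpha J(f),\qquad J(f)=\sup_{h\in C}\langle f,h\rangle, \tag{1.1}$$

where the closed, convex, symmetric set $C$ encodes prior knowledge. For $\|T\|<1$, Daubechies, Teschke and Vese [DTV06] analyze the iteration

$$f_{n+1}=(Id-P_{\alpha C})\big(f_n+T^*(g-Tf_n)\big), \tag{1.2}$$

in which $P_{\alpha C}$ is the projection onto $\alpha C$. They assume that $C$ contains a ball of a subspace of finite codimension,

$$B_r\cap\{a_1,\dots,a_N\}^\perp\subset C\quad\text{for some }r>0\text{ and some vectors }a_1,\dots,a_N, \tag{1.3}$$

and prove weak convergence to a minimizer $\bar f$. Their Theorem 3.3 gives norm convergence under further conditions on the unknown errors $f_n-\bar f$. As they point out, it does not apply to the total variation, their main example.

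Norm convergence is known for $\ell_1$ penalties with weights bounded below [DDD04], under abstract compactness or uniform convexity conditions [CW05], and for totally convex penalties [Bre09]. In the opposite direction, there are gradient flows, proximal iterations and alternating projections that converge only weakly [Bai78, Gül91, Hun04], and the same has recently been shown for FISTA [BT26]. In those examples the convex function or set is built for the purpose. They do not tell us what happens for a given penalty.

We answer this question for penalties on $L^2$ of a finite measure space that share two properties with the total variation: a coarea formula, and compactness in $L^1$. Our main result is Theorem 3.3. For such penalties, (1.2) converges in norm for every problem that has a minimizer if and only if (1.3) holds, and this is equivalent to $Id-P_C$ mapping $L^2$ into $L^\infty$. The theorem also gives a necessary and sufficient condition when the range of $T^*$ is confined to a space such as $L^q$ or weak $L^q$. For the total variation in dimension $d\geq 2$, the threshold is $L^d$.

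Two earlier results are close to the positive half of this statement. Strict convergence in $BV$ implies convergence in $L^{d/(d-1)}$ [RS15]. Together with the convergence of $\mathcal F(f_n)$, this gives another route to $L^2$ convergence for the planar total variation, though not for $d\ge3$. Bredies, Iglesias and Mercier [BIM23] use level sets to show that total variation minimizers are bounded when $T^*$ maps into $L^d$, and they exhibit unbounded minimizers in three dimensions. Our convergence proof adapts their level set argument from minimizers to iterates.

The larger part of the work is the converse, in which the penalty is fixed and the operator must be constructed. There we borrow Hundal's idea [Hun04] of turning an orbit slowly through successive quarter circles.

Section 2 collects the assumptions and the basic estimates. Section 3 treats first the convergent case, then an obstruction to norm convergence for general sets $C$, and finally the criterion. Section 4 applies it to the total variation and its fractional analogues.

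## 2 Penalization by a functional with a coarea formula

### 2.1 Preliminaries

Let $\mathcal H,\mathcal H'$ be real Hilbert spaces, and let $C\subset\mathcal H$ be nonempty, closed, convex and symmetric. We do not assume (1.3). Throughout, $T:\mathcal H\to\mathcal H'$ is linear with $\|T\|<1$, and $B_R$ is the closed ball of radius $R$ about $0$ in $\mathcal H$. None of our hypotheses changes when $C$ is replaced by $\alpha C$, so we take $\alpha=1$.

The shrinkage operator $S=Id-P_C$ sends $h$ to the minimizer of $\|f-h\|^2+2J(f)$. For $p\in C$, the set

$$K_p=\{f\in\mathcal H:\ J(f)=\langle p,f\rangle\}$$

is a closed convex cone, the normal cone of $C$ at $p$. The variational characterization of $P_C$ reads

$$f=Sh\iff p:=h-f\in C\ \text{ and }\ f\in K_p. \tag{2.1}$$

The following facts are standard, see [CW05, BT09].

**Lemma 2.1** *Suppose that $\mathcal F$ has a minimizer $f^*$. Then, for all $z\in\mathcal H$,*

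$$\|f_{n+1}-z\|^2\le\|f_n-z\|^2+\mathcal F(z)-\mathcal F(f_{n+1}). \tag{2.2}$$

*The sequence $\|f_n-f^*\|$ is nonincreasing, the $f_n$ converge weakly to a minimizer $\bar f$, and for $n\ge1$*

$$\|T(f_n-f^*)\|^2\le\mathcal F(f_n)-\mathcal F(f^*)\le\frac{\|f_0-f^*\|^2}{n}. \tag{2.3}$$

*Proof.* The surrogate functional $\mathcal G_n(f)=\mathcal F(f)+\|f-f_n\|^2-\|T(f-f_n)\|^2$ is the sum of $\|f\|^2$ and a convex functional, and $f_{n+1}$ minimizes it. Hence

$$\mathcal F(f_{n+1})+\|z-f_{n+1}\|^2\le\mathcal G_n(f_{n+1})+\|z-f_{n+1}\|^2\le\mathcal G_n(z)\le\mathcal F(z)+\|z-f_n\|^2,$$

which is (2.2). The choice $z=f_n$ shows that $\mathcal F(f_n)$ is nonincreasing. The choice $z=f^*$ gives the monotonicity of $\|f_n-f^*\|$ and, after summation, the second inequality of (2.3).

The functional $\mathcal F(f)-\|T(f-f^*)\|^2$ is convex and has the same directional derivatives at $f^*$ as $\mathcal F$. It is therefore minimal at $f^*$, which is the first inequality. Finally, all weak cluster points are minimizers, so Opial's argument [Opi67] gives weak convergence. ■

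**Remark** Theorem 3.3 of [DTV06] assumes two orthogonality relations for $u_n=f_n-\bar f$, and that $\gamma_nu_n\in C$ with $\gamma_n\to\infty$. For the iterates the last condition suffices, since $\gamma_n\|u_n\|^2\le J(u_n)\le J(f_n)+J(\bar f)$ and the right side is bounded for $n\ge 1$. The difficulty is to find conditions that do not involve $u_n$.

### 2.2 Reformulation in terms of level sets

Let $(X,\mu)$ be a finite measure space and $\mathcal H=L^2(X,\mu)$. We write $\mathbf 1_E$ for the characteristic function of a measurable set $E$, and put $\operatorname{Per}(E)=J(\mathbf 1_E)$. Our assumptions on $J$ are the following.

**(A1)** For all $f\in L^2$, $\ \displaystyle J(f)=\int_0^\infty\big[\operatorname{Per}(\{f>t\})+\operatorname{Per}(\{f<-t\})\big]\,dt$.

**(A2)** The set $\{f\in L^2:\ \|f\|_{L^1}+J(f)\le1\}$ is relatively compact in $L^1$.

Generalized coarea formulas of the type (A1) are discussed in [CGL10].

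*Example 1.* Let $J(f)=\sum_{\lambda\in\mathbb N}w_\lambda|\langle f,\phi_\lambda\rangle|$, with an orthonormal basis $\{\phi_\lambda\}$ and $\inf w_\lambda>0$. Identify $f$ with the function $\lambda\mapsto2^\lambda\langle f,\phi_\lambda\rangle$ on $X=\mathbb N$, where $\mu(\{\lambda\})=4^{-\lambda}$. Then $J$ is a weighted $L^1$ norm, so (A1) holds. Since $\|f\|_{L^1}=\sum2^{-\lambda}|\langle f,\phi_\lambda\rangle|$, (A2) holds too.

*Example 2.* Let $X=\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$, and set

$$J_1(f)=|Df|(\Omega),\qquad J_s(f)=\int_\Omega\int_\Omega\frac{|f(x)-f(y)|}{|x-y|^{d+s}}\,dx\,dy\quad(0<s<1).$$

For $J_1$ we also allow the torus $\Omega=\mathbb T^d$. These are lower semicontinuous seminorms on $L^2$ with values in $[0,\infty]$, so they have the form (1.1). Property (A1) is the classical coarea formula for $s=1$ and follows from Fubini's theorem for $s<1$. Property (A2) is the Rellich theorem. The Sobolev inequality $\|f\|_{L^{d/(d-s)}}\le c\,(\|f\|_{L^1}+J_s(f))$ and scaling give constants $c_1,c_2>0$ such that

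$$\operatorname{Per}(E)\ge c_1|E|^{1-s/d},\qquad\operatorname{Per}(B(x_0,r))\le c_2r^{d-s} \tag{2.4}$$

for sets $E$ of small positive measure and small balls in $\Omega$. For these facts see [AFP00, Chapter 3] and [DPV12].

To measure the large values of a function, we use

$$m_f(t)=\int_X(|f|-t)_+\,d\mu,\qquad t\ge0.$$

For $M\ge0$ and $2\le q<\infty$, Fubini's theorem gives

$$\int_X(|f|-M)_+^q\,d\mu=q(q-1)\int_0^\infty t^{q-2}m_f(M+t)\,dt. \tag{2.5}$$

The next lemma is well known for the total variation, see [CDPP17, BIM23].

**Lemma 2.2** *Assume* (A1), *and let $t\ge0$.*

*(a) If $p\in C$ and $f\in K_p$, then $\mathbf 1_{\{f>t\}}$ and $-\mathbf 1_{\{f<-t\}}$ belong to $K_p$.*

*(b) If $f=Sh$ and $E^\pm=\{\pm f>t\}$, then*

$$\int_X(\pm f-t)_+\,d\mu=\int_{E^\pm}(\pm h-t)\,d\mu-\operatorname{Per}(E^\pm). \tag{2.6}$$

*In particular, $m_{Sh}\le m_h$.*

*Proof.* We have

$$\langle p,f\rangle=\int_0^\infty\Big[\int_{\{f>t\}}p\,d\mu+\int_{\{f<-t\}}(-p)\,d\mu\Big]dt.$$

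Since $\pm p\in C$, each inner integral is at most the corresponding perimeter in (A1). If $f\in K_p$, equality must hold in both for almost every $t$. Any other $t\geq 0$ is a decreasing limit of such values, and $K_p$ is closed. This proves (a).

By (2.1) and (a), $\operatorname{Per}(E^\pm)=\pm\int_{E^\pm}(h-f)\,d\mu$, which is (2.6). The right side of (2.6) is at most $\int(\pm h-t)_+\,d\mu$, so $m_{Sh}\le m_h$. ■

**Lemma 2.3** *Assume* (A2). *For every $\varepsilon>0$ there is $\delta>0$ such that $\mu(E)\le\varepsilon\operatorname{Per}(E)$ whenever $\mu(E)\le\delta$.*

*Proof.* Otherwise there are sets with $0<\mu(E_k)\to0$ for which $\|\cdot\|_{L^1}+J$ is bounded on the functions $\mathbf 1_{E_k}/\mu(E_k)$. These functions have $L^1$ norm one and tend to zero in measure, so no subsequence converges in $L^1$. This contradicts (A2). ■

## 3 Norm convergence for convex penalization

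### 3.1 The convergent case

We call $h\in L^2$ *dominated* if there is $\delta>0$, which may depend on $h$, such that

$$\int_E|h|\,d\mu\le\operatorname{Per}(E)\qquad\text{whenever }\mu(E)\le\delta.$$

If the range of $T^*$ consists of such functions, each step of the iteration lowers the large values of the iterate by a fixed amount, in the following sense.

**Theorem 3.1** *Assume* (A1) *and* (A2). *Suppose that every element of $\operatorname{ran}T^*$ is dominated and that $\mathcal F$ has a minimizer. For each $f_0\in L^2$ there is $M>0$ such that*

$$m_{f_n}(t)\le m_{f_0}(t+n)\qquad\text{for all }t\ge M,\ n\ge0. \tag{3.1}$$

*The weak limit satisfies $|\bar f|\le M$, and $\|f_n-\bar f\|_{L^q}\to0$ for every $q\in[2,\infty)$ with $f_0\in L^q$. If $f_0\in L^\infty$, the iterates are uniformly bounded.*

*Proof.* The sets

$$Z_k=\Big\{y\in\mathcal H':\ \int_E|T^*y|\,d\mu\le\tfrac14\operatorname{Per}(E)\ \text{ whenever }\mu(E)\le1/k\Big\}$$

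are closed, convex, symmetric and increasing in $k$. They cover $\mathcal H'$, because $4T^*y$ is dominated for every $y$. By Baire's theorem, some $Z_k$ is a neighborhood of $0$.

By (2.3), the residuals $y_n=g-Tf_n$ converge in norm to $\bar y=g-T\bar f$. After increasing $k$, we may therefore assume that $\bar y$ and all the $y_n-\bar y$ lie in $Z_k$. Using Lemma 2.3 and increasing $k$ again, we obtain

$$\int_E\big(|T^*y_n|+1\big)\,d\mu\le\operatorname{Per}(E)\qquad\text{for all }n\ge0\text{ and }\mu(E)\le1/k. \tag{3.2}$$

Choose $M>0$ with $M^2\ge k\sup_n\|f_n\|^2$. For $t\ge M$ the sets $E^\pm=\{\pm f_{n+1}>t\}$ have measure at most $1/k$. Since $f_{n+1}=S(f_n+T^*y_n)$, (2.6) and (3.2) give

$$\int_X(\pm f_{n+1}-t)_+\,d\mu\le\int_{E^\pm}(\pm f_n-t-1)\,d\mu\le\int_X(\pm f_n-t-1)_+\,d\mu.$$

Thus $m_{f_{n+1}}(t)\le m_{f_n}(t+1)$, and (3.1) follows by induction. For bounded $f_0$ it gives $|f_n|\le\max(M,\|f_0\|_{L^\infty})$. For $f_0\in L^q$, (2.5) turns it into

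$$\|(|f_n|-M)_+\|_{L^q}\le\|(|f_0|-M-n)_+\|_{L^q}\longrightarrow0. \tag{3.3}$$

The numbers $J(f_n)$, $n\ge1$, are bounded by (2.3). Hence (A2) and weak convergence imply $f_n\to\bar f$ in $L^1$, and (3.3) with $q=2$ gives $|\bar f|\le M$. The truncations of $f_n$ at $\pm M$ converge to $\bar f$ in $L^1$. Being uniformly bounded, they also converge in $L^q$. Together with (3.3), this proves the theorem. ■

### 3.2 The non-convergent case

The next theorem does not use (A1) or (A2). It shows that a certain shape of one normal cone of $C$ is enough to destroy norm convergence.

**Theorem 3.2** *Let $C$ be a nonempty, closed, convex, symmetric subset of a real Hilbert space $\mathcal H$, and let $p\in C$. Suppose that $K_p$ contains unit vectors $b_1,b_2,\dots$ that tend weakly to $0$ and satisfy*

$$-b_j\notin\overline{K_p+\operatorname{span}\{b_i:i<j\}}\qquad\text{for all }j. \tag{3.4}$$

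*Let $\mathcal D$ be a dense subspace of $\mathcal H$, equipped with any norm. Then there are $v_1,v_2,\ldots\in\mathcal D$ and $\kappa_0,\kappa_1,\ldots>0$, with $\sum_{j\ge1}\kappa_j\|v_j\|_{\mathcal D}<\infty$, such that*

$$Tf=\big(\kappa_0\langle p,f\rangle,\ \kappa_1\langle v_1,f\rangle,\ \kappa_2\langle v_2,f\rangle,\dots\big) \tag{3.5}$$

*has the following properties. It is a compact operator from $\mathcal H$ to $\ell_2$ with $\|T\|<1$. For some $g\in\ell_2$ and some $f_0\in\operatorname{span}\{b_j\}$, the functional $\mathcal F$ has a minimizer but $(f_n)$ does not converge in norm.*

Since $\ell_2$ embeds isometrically in $\mathcal H$, one can also take $\mathcal H'=\mathcal H$, as in [DTV06].

To prove the theorem, we cut $K:=K_p$ by a sequence of hyperplanes, each of which forces the orbit one small step along a circle. Rapidly decreasing weights $\kappa_j$ then make the iteration respond to these hyperplanes one at a time.

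We first fix some notation. Separating $-b_j$ from the closed cone in (3.4), we find $\varphi_j\in\mathcal H$ with

$$\langle\varphi_j,\cdot\rangle\ge0\ \text{ on }K,\qquad\langle\varphi_j,b_i\rangle=0\ \ (i<j),\qquad\langle\varphi_j,b_j\rangle=1. \tag{3.6}$$

In particular the $b_j$ are linearly independent. Moreover $\langle p,b_j\rangle=J(b_j)>0$, since $J(b_j)=0$ would imply $-b_j\in K$.

For a finite nonempty set $I\subset\mathbb N$, put

$$L_I=\operatorname{span}\{b_i:i\in I\},\qquad Q_I=\Big\{\sum_{i\in I}t_ib_i:\ \text{all }t_i>0\Big\}\subset K.$$

The set $Q_I$ is convex and open in $L_I$. Let $V$ be a closed affine subspace with direction space $V^0$. We call $(I,V)$ *admissible* if $L_I+V^0=\mathcal H$. In that case

$$\mathcal H=L_I\oplus W,\qquad W=V^0\cap(L_I\cap V^0)^\perp.$$

The projection $\Pi$ onto $L_I$ along $W$ is bounded and has finite rank. For $m>\max I$ we set $\tilde b_m=b_m-\Pi b_m$. Then

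$$\tilde b_m\in W,\qquad\langle\varphi_m,\tilde b_m\rangle=1,\qquad\|\Pi b_m\|\to0\ \text{ as }m\to\infty. \tag{3.7}$$

The pair $(I\cup\{m\},V)$ is again admissible. For $x\in Q_I\cap V$ and $t>0$ we have

$$x+t\tilde b_m\in Q_{I\cup\{m\}}\cap V\qquad\text{as soon as }x-t\,\Pi b_m\in Q_I. \tag{3.8}$$

The following lemma says that, inside $K$, an affine inequality can be approximately enforced by an affine equation, while finitely many points that satisfy it strictly are almost preserved.

**Lemma 3.1** *Let $(I,V)$ be admissible and $P\subset Q_I\cap V$ finite. Let $\psi$ be a continuous affine function that is negative on $P$, and let $\varepsilon,R>0$. There are $v\in\mathcal D$, $c\in\mathbb R$ and a finite set $I'\supset I$ such that, with $V'=V\cap\{\langle v,\cdot\rangle=c\}$:*

*(a) $(I',V')$ is admissible;*

*(b) for each $x\in P$ there is $x'\in Q_{I'}\cap V'$ with $\|x'-x\|\le\varepsilon$;*

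*(c) $\psi\le\varepsilon$ on $K\cap V'\cap B_R$.*

*Proof.* Take $m>\max I$ and $I'=I\cup\{m\}$. By (3.8) there is $t_0>0$ such that $x+t\tilde b_m\in Q_{I'}\cap V$ and $t\|\tilde b_m\|\le\varepsilon$ for all $x\in P$ and $0<t<t_0$.

Write $\psi(f)=\langle\xi,f\rangle+\xi_0$. For $\tau>0$ put $v^*=\varphi_m+\tau\xi$ and $c=-\tau\xi_0$, so that

$$\langle v^*,f\rangle-c=\langle\varphi_m,f\rangle+\tau\psi(f).$$

If $\langle v,\tilde b_m\rangle\ne0$, the line $x+\mathbb R\tilde b_m$ meets the hyperplane $\{\langle v,\cdot\rangle=c\}$ at the parameter

$$t_x(v)=\frac{c-\langle v,x\rangle}{\langle v,\tilde b_m\rangle}.$$

For $x\in P$, (3.6) and (3.7) give

$$t_x(v^*)=\frac{-\tau\psi(x)}{1+\tau\langle\xi,\tilde b_m\rangle}.$$

Fix $\tau$ so small that the denominator is positive and all these numbers lie in $(0,t_0)$. Then choose $v\in\mathcal D$ so close to $v^*$ that $\langle v,\tilde b_m\rangle>0$, all $t_x(v)$ lie in $(0,t_0)$, and $R\|v-v^*\|\le\tau\varepsilon$.

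Now (b) holds with $x'=x+t_x(v)\tilde b_m$. Statement (a) follows from $V^0=(V^0\cap v^\perp)+\mathbb R\tilde b_m$ and $\tilde b_m\in L_{I'}$. Finally, for $f\in K\cap V'\cap B_R$,

$$\tau\psi(f)\le\langle v^*,f\rangle-c=\langle v^*-v,f\rangle\le\tau\varepsilon,$$

which is (c). ■

**Proposition 3.1** *Under the assumptions of Theorem 3.2, put $v_0=p$. There are $R\ge6$, $c_0>0$ and, for $j\ge1$, vectors $v_j\in\mathcal D$, $z_j\in\operatorname{span}\{b_i\}$ and numbers $c_j\in\mathbb R$, $\eta_j>0$, such that the affine spaces*

$$V_j=\{f:\ \langle v_i,f\rangle=c_i\ \text{ for }0\le i\le j\}$$

*have the following properties:*

*(a) $z_j\in K\cap V_j$ and $\|z_j\|\le R/3$;*

*(b) $\|f-z_{j+1}\|^2-\|f-z_j\|^2<\eta_j$ for all $f\in K\cap V_j\cap B_R$, and $\sum_j\eta_j\le1/32$;*

*(c) $(z_j)$ has a subsequence whose consecutive terms are at distance at least $1$.*

*Proof.* The pair $(\{1,2\},V_0)$ is admissible, and $Q_{\{1,2\}}\cap V_0$ is an open segment whose length is proportional to $c_0$. Choose $c_0$ so that it contains two points $x_1,w_1$ at distance $1$. Set

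$$R=3(\|w_1\|+2),\qquad N_k=2^{k+9},\qquad\varepsilon_k=\frac1{20RN_k^2}\qquad(k\ge1).$$

Note that $\sum_k\varepsilon_k<1/100$.

We proceed in stages. Stage $k$ starts from an admissible pair $(I,V)$, where $V$ is the last $V_j$ constructed, and from two points $x_k,w_k\in Q_I\cap V$. With $\rho_k=\|x_k-w_k\|$, these points satisfy

$$\|w_k-w_1\|\le\sum_{l<k}\varepsilon_l,\qquad|\rho_k-1|\le2\sum_{l<k}\varepsilon_l. \tag{3.9}$$

Within the stage we write $N=N_k$ and $\theta=\pi/(2N)$.

*Step 1: a quarter circle.* For $m>\max I$ define

$$y_i=w_k+\cos(i\theta)\,(x_k-w_k)+\rho_k\sin(i\theta)\,\frac{\tilde b_m}{\|\tilde b_m\|},\qquad0\le i\le N.$$

The vector $x_k-w_k$ lies in $L_I\cap V^0$, so it is orthogonal to $\tilde b_m$. The $y_i$ are therefore equally spaced on a quarter circle with center $w_k$ and radius $\rho_k$. Their spacing $\sigma=2\rho_k\sin(\theta/2)$ satisfies $1/N\le\sigma\le2/N$.

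By convexity, $w_k+\cos(i\theta)(x_k-w_k)\in Q_I\cap V$. By (3.7) and (3.8), we can fix $m$ so large that $y_1,\dots,y_N\in Q_{I\cup\{m\}}\cap V$. The points $w_k$ and $y_0=x_k$ enter this set after adding a small positive multiple of $\tilde b_m$.

Replace $I$ by $I\cup\{m\}$. Each of $w_k,y_0,\dots,y_N$ now has an approximation in $Q_I\cap V$, which we call its *copy*, at distance at most $\varepsilon_k/(N+1)$.

*Step 2: the cuts.* For $i=0,\dots,N-1$ in turn, apply Lemma 3.1 to the current admissible pair with $\varepsilon=\varepsilon_k/(N+1)$. Take for $P$ the current copies of $w_k,y_i,\dots,y_N$, and take the affine function

$$\psi_i(f)=\|f-y_{i+1}\|^2-\|f-y_i\|^2-2\sigma^2.$$

Afterwards, replace the pair by $(I',V')$ and each copy $x\in P$ by $x'$.

To see that the lemma applies, note that every copy stays within $\varepsilon_k$ of its original. We have $\psi_i(w_k)=-2\sigma^2$, $\psi_i(y_i)=-\sigma^2$, and $\psi_i(y_l)\le-2\sigma^2$ for $l>i$. Since $\psi_i$ has Lipschitz constant $2\sigma$ and $\varepsilon_k<\sigma/2$, it is negative on $P$.

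This cut receives the index $j=N_1+\dots+N_{k-1}+i+1$ and defines $v_j$ and $c_j$. Let $z_j$ be the copy of $y_i$ immediately after the cut, and put $\eta_j=9/N^2$. After the last cut, let $x_{k+1}$ and $w_{k+1}$ be the copies of $y_N$ and $w_k$. Then (3.9) holds for $k+1$, and the next stage can begin.

*Step 3: verification.* Property (a) follows from the construction and (3.9).

For (b), let $j$ correspond to $(k,i)$. Then $\|z_j-y_i\|\le\varepsilon_k$ and $\|z_{j+1}-y_{i+1}\|\le2\varepsilon_k$. The factor $2$ is needed only for $i=N-1$, when $z_{j+1}$ is within $\varepsilon_{k+1}$ of $x_{k+1}$. For $f\in B_R$, the function $\|f-\cdot\|^2$ has Lipschitz constant at most $4R$ on $B_R$. Hence, for $f\in K\cap V_j\cap B_R$, Lemma 3.1(c) gives

$$\|f-z_{j+1}\|^2-\|f-z_j\|^2\le2\sigma^2+\varepsilon_k+12R\varepsilon_k<\frac9{N^2}.$$

Moreover $\sum_j\eta_j=\sum_k9/N_k<1/32$.

Finally, the first $z_j$ of stage $k$ and the first of stage $k+1$ are at distance at least $\|y_0-y_N\|-3\varepsilon_k=\sqrt2\rho_k-3\varepsilon_k>1$. This is (c). ■

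*Proof of Theorem 3.2.* We use the objects of Proposition 3.1. Put $\kappa_0=1/(2\|p\|)$ and $n_0=0$. We choose weights $\kappa_j$ and times $n_j$ alternately. Given those with index less than $j$, take $\kappa_j>0$ so small that

$$\kappa_j\|v_j\|_{\mathcal D}\le2^{-j},\qquad(1+n_{j-1})\,\kappa_j^2\big(R\|v_j\|+|c_j|\big)^2\le2^{-j-5}. \tag{3.10}$$

The functional

$$\mathcal E_j(f)=2\big(J(f)-\langle p,f\rangle\big)+\sum_{i=0}^j\kappa_i^2\big(\langle v_i,f\rangle-c_i\big)^2$$

is nonnegative and weakly lower semicontinuous, and its zero set is $K\cap V_j$. The set

$$\{f\in B_R:\ \|f-z_{j+1}\|^2-\|f-z_j\|^2\ge\eta_j\}$$

is weakly compact, since the inequality is affine in $f$. By Proposition 3.1(b) it does not meet $K\cap V_j$, so $\mathcal E_j$ has a positive lower bound on it. We can therefore choose an integer $n_j>n_{j-1}$ such that

$$f\in B_R,\quad\mathcal E_j(f)\le R^2/n_j\quad\Longrightarrow\quad\|f-z_{j+1}\|^2\le\|f-z_j\|^2+\eta_j. \tag{3.11}$$

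Define $T$ by (3.5). By (3.10), its squared Hilbert–Schmidt norm is at most $1/4+1/32$, so $T$ is compact and $\|T\|<1$. Also by (3.10),

$$g=(\kappa_0c_0+\kappa_0^{-1},\ \kappa_1c_1,\ \kappa_2c_2,\dots)$$

belongs to $\ell_2$. Expanding the first coordinate of $g-Tf$, we find

$$\mathcal F=\mathcal E+2c_0+\kappa_0^{-2},\qquad\text{where }\mathcal E=\sup_j\mathcal E_j\ge0.$$

A weak cluster point $f^*$ of $(z_j)$ lies in $K\cap B_{R/3}$ and in every $V_j$. Thus $\mathcal E(f^*)=0$, and $f^*$ minimizes $\mathcal F$.

Start the iteration at $f_0=z_1$. Since $\|f_0-f^*\|\le2R/3$, Lemma 2.1 gives $f_n\in B_R$ and $\mathcal E(f_n)\le R^2/n$. By (3.11),

$$\|f_{n_j}-z_{j+1}\|^2\le\|f_{n_j}-z_j\|^2+\eta_j.$$

On the other hand $\mathcal E_j(z_j)=0$, so (3.10) yields $n_j\mathcal E(z_j)\le\sum_{i>j}2^{-i-5}=2^{-j-5}$. Summing (2.2) with $z=z_j$ over $n_{j-1}\le n<n_j$, we obtain

$$\|f_{n_j}-z_j\|^2\le\|f_{n_{j-1}}-z_j\|^2+2^{-j-5}.$$

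As $f_{n_0}=z_1$, these two inequalities give

$$\|f_{n_j}-z_j\|^2\le\sum_{i\ge1}\big(\eta_i+2^{-i-5}\big)\le\frac1{16}\qquad\text{for all }j\ge1.$$

By Proposition 3.1(c), a subsequence of $(f_n)$ has consecutive terms at distance at least $1/2$. So $(f_n)$ does not converge in norm. ■

### 3.3 The criterion

We return to $\mathcal H=L^2(X,\mu)$. The coarea formula allows us to verify (3.4) from a shrinking family of sets.

**Lemma 3.2** *Assume* (A1) *and* (A2), *and let $p\in C$. Suppose that $\mathbf 1_{E_j}\in K_p$ for sets $E_1\supset E_2\supset\cdots$ with $0<\mu(E_j)\to0$. Then $K_p$ contains a sequence $(b_j)$ of bounded functions satisfying the hypotheses of Theorem 3.2.*

*Proof.* Write $K=K_p$. Suppose that $u\in K$ and $\mathbf 1_G\in K$. We claim that

$$\mathbf 1_{G\cap\{u>t\}}\in K\quad\text{for all }t\in\mathbb R,\qquad-\mathbf 1_{\{u<-1/2\}\setminus G}\in K. \tag{3.12}$$

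Indeed, for large $L$, Lemma 2.2(a) applies to the level sets $\{u+L\mathbf 1_G>L+t\}$ and $\{u+L\mathbf 1_G<-1/2\}$. As $L\to\infty$ they converge in measure to the two sets in (3.12), and $K$ is closed.

Passing to a subsequence, we may assume that all the sets $A_j=E_j\setminus E_{j+1}$ have positive measure.

*Case 1: $\mathbf 1_{A_{j-1}}\notin K$ for infinitely many $j\ge2$.* Fix such a $j$. Suppose that $u_n+s_n\to-\mathbf 1_{E_j}$, with $u_n\in K$ and $s_n\in\operatorname{span}\{\mathbf 1_{E_i}:i<j\}$. On $E_{j-1}$ the function $s_n$ equals a constant $\gamma_n$. Hence the sets $E_{j-1}\cap\{u_n>-\gamma_n-1/2\}$ converge in measure to $A_{j-1}$. By (3.12), $\mathbf 1_{A_{j-1}}\in K$, a contradiction. So the functions $\mathbf 1_{E_j}$, taken along these indices and normalized, satisfy (3.4).

*Case 2: $\mathbf 1_{A_j}\in K$ for all $j\ge j_0$.* By Lemma 2.3 we may assume that $\operatorname{Per}(A_j)>0$ for these $j$. Suppose that $u_n+s_n\to-\mathbf 1_{A_j}$, with $u_n\in K$ and $s_n\in\operatorname{span}\{\mathbf 1_{A_i}:j_0\le i<j\}$. Let $G=\bigcup_{j_0\le i<j}A_i$. Then $\mathbf 1_G\in K$, and the sets $\{u_n<-1/2\}\setminus G$ converge in measure to $A_j$. By (3.12), both $\mathbf 1_{A_j}$ and $-\mathbf 1_{A_j}$ lie in $K$. This forces $\operatorname{Per}(A_j)=0$, a contradiction. So the normalized functions $\mathbf 1_{A_j}$, $j\ge j_0$, satisfy (3.4).

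In both cases the unit vectors are supported on sets whose measures tend to zero. They therefore tend weakly to zero. ■

We borrow a term from Bénilan and Crandall [BC91] and call a linear space $Y$ with $L^\infty\subset Y\subset L^2$ *normal* if

$$h\in Y,\quad f\in L^2,\quad m_f\le m_h\quad\Longrightarrow\quad f\in Y.$$

The space $L^\infty$ is normal, and by (2.5) so is $L^q$ for $2\le q<\infty$. The weak space $L^{q,\infty}$, $2<q<\infty$, is normal as well, because it is characterized by $m_h(t)=O(t^{1-q})$ as $t\to\infty$.

**Theorem 3.3** *Let $(X,\mu)$ be a finite measure space, let $J$ satisfy* (A1) *and* (A2), *and let $Y$ be normal. The following statements are equivalent.*

*(i) The iteration* (1.2) *converges in the norm of $L^2$ for every $T$ with $\|T\|<1$ and $\operatorname{ran}T^*\subset Y$, every $g$ for which $\mathcal F$ has a minimizer, and every $f_0\in L^2$.*

*(ii) Every $h\in Y$ is dominated.*

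*(iii) The shrinkage operator $Id-P_C$ maps $Y$ into $L^\infty$.*

*If they fail, then* (i) *already fails for a compact $T$ and a bounded $f_0$. For $Y=L^2$, where the range of $T^*$ is unrestricted, they are also equivalent to*

*(iv) $C$ satisfies* (1.3).

*Proof.* (ii) ⇒ (i) is contained in Theorem 3.1.

(i) ⇒ (iii). Suppose that $h\in Y$ and that $f=Sh$ is unbounded. Since $S$ is odd, we may assume that $f$ is unbounded above. Lemma 2.2(b) gives $f\in Y$, so $p=h-f$ lies in $C\cap Y$. By (2.1) and Lemma 2.2(a), the sets $E_j=\{f>j\}$ satisfy the hypotheses of Lemma 3.2.

Theorem 3.2 with $\mathcal D=L^\infty$ now provides a compact $T$, data $g$ admitting a minimizer, and a bounded $f_0$ for which norm convergence fails. Since $\sum\kappa_j\|v_j\|_{L^\infty}<\infty$, we have $\operatorname{ran}T^*\subset\mathbb Rp+L^\infty\subset Y$. Thus (i) fails.

(iii) ⇒ (ii). Let $h\in Y$. Then $2|h|\in Y$, so $f=S(2|h|)$ is bounded. Since $2|h|-f\in C$,

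$$2\int_E|h|\,d\mu\le\operatorname{Per}(E)+\|f\|_{L^\infty}\,\mu(E).$$

By Lemma 2.3, the right side is at most $2\operatorname{Per}(E)$ when $\mu(E)$ is small.

For the remaining implications let $Y=L^2$.

(iv) ⇒ (ii). We may take the $a_i$ orthonormal. By (1.3), $J(f)$ is at least $r$ times the norm of the projection of $f$ onto $\{a_1,\dots,a_N\}^\perp$. Hence

$$\operatorname{Per}(E)^2\ge r^2\mu(E)\Big(1-\sum_{i=1}^N\int_Ea_i^2\,d\mu\Big)\ge\frac{r^2}4\,\mu(E)$$

when $\mu(E)$ is small. Now (ii) follows from $\int_E|h|\,d\mu\le\|h\mathbf 1_E\|\,\mu(E)^{1/2}$, because $\|h\mathbf 1_E\|\to0$ as $\mu(E)\to0$.

(ii) ⇒ (iv). Repeat the Baire argument of Theorem 3.1 with the identity in place of $T^*$, and test with multiples of $\mathbf 1_E$. This gives $\beta>0$ and $k$ such that $\beta\mu(E)^{1/2}\le\operatorname{Per}(E)$ whenever $\mu(E)\le1/k$. The estimate applies to the sets $\{\pm f>t\}$ for $t\ge k\|f\|_{L^1}$. Minkowski's inequality and (A1) therefore yield

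$$\|f\|\le k\,\mu(X)^{1/2}\|f\|_{L^1}+\beta^{-1}J(f).$$

Together with (A2), this shows that a weakly null sequence along which $J$ tends to zero must tend to zero in norm.

Consequently the closed subspace $\mathcal N=\{J=0\}$ contains no infinite orthonormal sequence, so it is finite-dimensional. Moreover, $J$ has a lower bound $r>0$ on the unit sphere of $\mathcal N^\perp$. Otherwise there would be unit vectors in $\mathcal N^\perp$ along which $J\to0$. Their weak cluster points would lie in $\mathcal N\cap\mathcal N^\perp=\{0\}$, so they would tend to zero in norm, which is absurd.

Hence $J(f)=J(P_{\mathcal N^\perp}f)\ge r\|P_{\mathcal N^\perp}f\|$ for all $f$. Since $C=\{h:\langle h,\cdot\rangle\le J\}$, we conclude that $B_r\cap\mathcal N^\perp\subset C$. ■

For Example 1, condition (iv) holds, and we recover the norm convergence theorem of [DDD04] for $\ell_1$ penalties.

## 4 Consequences for BV-based deblurring and denoising

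**Theorem 4.1** *Let $J=J_s$, $0<s\le1$, and $\Omega$ be as in Example 2, and let $2\le q\le\infty$. Consider operators with $\|T\|<1$ and data for which $\mathcal F$ has a minimizer.*

*(a) The iteration converges in $L^2$ for all such $T$ and $g$ with $\operatorname{ran}T^*\subset L^q$, and all $f_0$, if and only if $q\ge d/s$.*

*(b) If $d>2s$, norm convergence fails for some compact $T$ with $\operatorname{ran}T^*\subset L^{d/s,\infty}$, some such $g$ and some bounded $f_0$.*

*In particular, for the total variation, norm convergence holds without restriction on $\operatorname{ran}T^*$ if and only if $d\le2$.*

*Proof.* Let $q\ge d/s$ and $h\in L^q$. For sets of small positive measure, Hölder's inequality and (2.4) give

$$\int_E|h|\,dx\le c_1^{-1}\|h\mathbf 1_E\|_{L^{d/s}}\operatorname{Per}(E).$$

The norm on the right tends to zero with $|E|$, so $h$ is dominated and Theorem 3.3 gives norm convergence.

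Now let $d>2s$ and $x_0\in\Omega$. The function $h(x)=\beta|x-x_0|^{-s}$ belongs to $L^{d/s,\infty}$. Its integral over a small ball $B(x_0,r)$ is a fixed multiple of $\beta r^{d-s}$. By (2.4), $h$ is not dominated when $\beta$ is large, and Theorem 3.3 gives (b). Since $L^{d/s,\infty}\subset L^q$ for $q<d/s$, the rest of (a) follows. ■

For the total variation in the plane, which is the case considered in [DTV06], Theorem 3.1 gives more than $L^2$ convergence. From a bounded starting point the iterates remain uniformly bounded and converge in every $L^q$, $q<\infty$, even if the data are unbounded.

For $d\ge3$, the same holds for blurring by a kernel in $L^{2d/(d+2)}$, since Young's inequality then gives $\operatorname{ran}T^*\subset L^d$. It also holds for the X-ray transform on a bounded Lipschitz domain in $\mathbb R^3$. There $\|Tf\|^2$ is a multiple of $\iint f(x)f(y)|x-y|^{-2}\,dx\,dy$. The Hardy–Littlewood–Sobolev inequality bounds this by a multiple of $\|f\|_{L^{3/2}}^2$, so $T^*$ maps into the endpoint space $L^3$. In both examples $T$ is scaled to have norm less than one, and a minimizer is assumed to exist.

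The uniform bound also gives a rate for finitely smoothing operators, without a source condition.

**Corollary 4.1** *Let $J$ be the total variation on $\mathbb T^d$. Suppose that $\|T\|<1$, that $\operatorname{ran}T^*\subset L^d$, and that $\mathcal F$ has a minimizer. Suppose also that $\|u\|_{H^{-\nu}}\le c\|Tu\|$ for some $\nu>0$ and all $u\in L^2$. If $f_0\in L^\infty$, then*

$$\|f_n-\bar f\|=O\big(n^{-1/(4\nu+2)}\big).$$

*Proof.* The elements of $\operatorname{ran}T^*$ are dominated, as in the preceding proof. By Theorem 3.1 and (2.3), the errors $u_n=f_n-\bar f$, $n\ge1$, are bounded in $L^\infty$ and in $BV$. Therefore

$$\|u_n(\cdot+x)-u_n\|^2\le2\|u_n\|_{L^\infty}J(u_n)\,|x|=O(|x|).$$

Comparing $u_n$ with its mollification at scale $\varepsilon\le1$ and using (2.3), we obtain

$$\|u_n\|\le c'\big(\varepsilon^{1/2}+\varepsilon^{-\nu}\|u_n\|_{H^{-\nu}}\big)\le c''\big(\varepsilon^{1/2}+\varepsilon^{-\nu}n^{-1/2}\big).$$

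It remains to take $\varepsilon=n^{-1/(2\nu+1)}$. ■

**Remark** For the total variation with $d\ge3$, the counterexample needs only one singular measurement. Suppose that $0\in\Omega$. Let $0\le\zeta\le1$ be a smooth cutoff with small support, equal to $1$ near $0$, and put

$$p=\operatorname{div}\big(\zeta(x)\,x/|x|\big).$$

This function equals $(d-1)/|x|$ near $0$ and is smooth elsewhere, so it lies in $L^2$. Mollifying the vector field shows that $p\in C$. For small $r$ we have $\int_{B(0,r)}p\,dx=\operatorname{Per}(B(0,r))$. Thus Lemma 3.2 applies, and Theorem 3.2 allows all the other rows of (3.5) to be taken in $C_c^\infty(\Omega)$.

**Remark** For general sets $C$, condition (1.3) alone does not give norm convergence. Take an orbit constructed in the proof of Theorem 3.2. It is bounded, and $J(f_n)\ge\langle p,f_n\rangle\to c_0>0$. After discarding finitely many terms, we therefore have $J(f_n)\ge r\|f_n\|$ for some $r>0$. The vectors

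$$p_n=f_n+T^*(g-Tf_n)-f_{n+1}\in C$$

lie in a ball $B_\beta$ with $\beta\ge r$. The set $\tilde C=\overline{\operatorname{conv}}(C\cup B_r)\cap B_\beta$ contains every $p_n$, and its support function at $f_{n+1}$ equals $\langle p_n,f_{n+1}\rangle$. By (2.1), the same sequence is an orbit for $\tilde C$, whose penalty is an equivalent norm on $\mathcal H$.

## 5 Conclusion

For symmetric penalties on a finite measure space that satisfy (A1) and (A2), we have characterized the normal spaces $Y$ for which $\operatorname{ran}T^*\subset Y$ guarantees norm convergence of the projected Landweber iteration whenever a minimizer exists. Within this class, the assumption (1.3) under which [DTV06] proves weak convergence is exactly the condition for norm convergence with unrestricted operators. For the total variation it holds in dimensions one and two. In higher dimensions $L^d$ is a sufficient range space, while weak $L^d$ is not.

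The criterion concerns classes of operators, and an individual operator outside a good class may still give norm convergence. In particular, our construction does not produce convolution operators. We do not know whether norm convergence can fail for total variation deblurring in dimension $d\ge3$ with a kernel outside $L^{2d/(d+2)}$.
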